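# Uniform Asymptotic Model Selection for Naive Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a single closed form approximation to the marginal likelihood of a naive Bayesian network with two hidden states that is valid at regular statistics, at singular statistics, and at every distance in between. The features may take any finite number of values, and a wide range of Dirichlet priors is allowed. For a bounded positive prior, the correction to the BIC score depends only on three sample covariances and one third moment. For data drawn from the model, the expected error is bounded uniformly over all sample sizes and all true distributions with cell probabilities bounded below. This supplies, for two hidden states, the uniform formula requested by Rusakov and Geiger. Their adjusted score and the singular BIC can both err by a multiple of $\ln N$ near the singularities.

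## 1 INTRODUCTION

The Bayesian way to choose among statistical models is to compare their marginal likelihoods. For $N$ observations of a discrete vector with relative frequencies $Y=(Y_\xi)$, a model $\{P_\omega:\omega\in\Omega\}$ with prior $\mu$ has marginal likelihood

$$\mathbb I[N,Y]=\int_\Omega \exp\Big(N\sum_\xi Y_\xi\ln P_\omega(\xi)\Big)\,\mu(d\omega).\tag{1}$$

Let $f_Y=\max_\omega\sum_\xi Y_\xi\ln P_\omega(\xi)$. For linear and curved exponential families,

$$\ln\mathbb I[N,Y]=Nf_Y-\lambda\ln N+O(1),\tag{2}$$

where $\lambda$ is half the number of parameters (Schwarz, 1978; Haughton, 1988). This is the BIC score.

Hidden variables change the coefficient $\lambda$. Using the theory of Watanabe (2001), Rusakov and Geiger (2002, 2005) determined it for the naive Bayesian model with two hidden states and $n\ge3$ binary features. They assumed a prior density bounded above and away from zero, and statistics $Y$ that are positive, lie exactly in the model, and do not vary with $N$. Then $2\lambda$ equals $2n+1$ at regular points, $2n-1$ when exactly one pair of features is correlated, and $n+1$ when the features are independent. Sampled statistics, however, typically fall near a singularity and not on it. Rusakov and Geiger therefore posed two further tasks: to find formulas that are uniform in $Y$, and to decide from the data which formula applies.

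Later work computed $\lambda$ in other settings. Zwiernik (2011) treated binary latent trees, again for fixed statistics in the model. Yamazaki and Kaji (2013) studied Bernoulli mixtures with Dirichlet priors, and Watanabe and Watanabe (2022) studied multinomial mixtures with two components. Watanabe (2009) gives expansions for random samples from a fixed true distribution. The singular BIC of Drton and Plummer (2017) turns such expansions into a computable score, whose error is bounded in probability for a fixed true distribution. Watanabe and Amari (2003) analyzed true distributions at distance of order $N^{-1/2}$ from a singularity in a class of regression models. None of these results gives an approximation that is uniform over the naive Bayesian model.

This paper completes both tasks for two hidden states. Theorem 2 is an inequality that holds for every $N$ and every $Y$. Its score is an explicit function of the data, so no singularity type has to be identified. Its error is at most logarithmic in the deviance of the fit and in the reciprocal of the smallest cell frequency, and does not depend on the distance to the singularities. The theorem also removes the restrictions to binary features and to bounded priors.

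Section 2 reduces Eq. 1 to the prior mass of a small ball. Section 3 illustrates the reduction on two features. Section 4 describes the model, Section 5 presents the main result, and Section 6 lists open questions. The main proof is given in the Appendix.

## 2 ASYMPTOTIC APPROXIMATIONS

The constants obtained by resolving singularities at one point $Y$ need not remain bounded as $Y$ moves. We work instead with the prior mass of balls. The link between this mass and the marginal likelihood is well known (e.g., Haussler & Opper, 1997; Watanabe, 2009). We need the following quantitative form.

All norms are Euclidean. Let $\hat\omega$ be any maximum likelihood parameter and put $\hat P=P_{\hat\omega}$. Write $K(P)=\sum_\xi Y_\xi\ln(Y_\xi/P(\xi))$. The *deviance* is $G=2NK(\hat P)$.

**Lemma 1** *Let $\epsilon=N^{-1/2}$ and $V(r)=\mu\{\omega:|P_\omega-\hat P|\le r\}$. Suppose that all entries of $\hat P$ are at least $\eta>0$, and that there are $A,k\ge1$ and $V_0>0$ with*

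$$V(M\epsilon)\le AM^kV_0,\qquad V(\epsilon/M)\ge A^{-1}M^{-k}V_0\qquad\text{for all }M\ge1.$$

*Then, with a constant $C_k$ that depends only on $k$,*

$$|\ln\mathbb I[N,Y]-Nf_Y-\ln V_0|\le\ln A+C_k\ln\frac{2+G}{\eta}.$$

**Proof.** Put $F(\omega)=N(K(P_\omega)-K(\hat P))\ge0$. Then

$$\mathbb I[N,Y]e^{-Nf_Y}=\int e^{-F}d\mu=\int_0^\infty e^{-u}\mu\{F\le u\}\,du.\tag{3}$$

Pinsker's inequality gives $|P-Y|^2\le2K(P)$. In particular $|\hat P-Y|\le\epsilon\sqrt G$, and $F\le u$ implies

$$|P_\omega-\hat P|\le2\epsilon\sqrt{G+2u}\le\epsilon(2+G)(1+u).$$

So Eq. 3 is at most $AV_0(2+G)^k\int_0^\infty e^{-u}(1+u)^kdu$.

Conversely, let $P_\omega=\hat P+\delta$ with $|\delta|\le\eta\epsilon/(2+G)$. We have $\sum_\xi\delta_\xi=0$, and $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$. Hence

$$F(\omega)\le N\big(|\hat P-Y|\,|\delta|/\eta+|\delta|^2/\eta^2\big)\le1.$$

So Eq. 3 is at least $e^{-1}V(\eta\epsilon/(2+G))$. ∎

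## 3 APPLICATION TO TWO BINARY FEATURES

This example shows the method in its simplest form and is not needed later. Take two binary features and the uniform prior. Let $t$ be the weight of the first class, and let $a_i,b_i$ be the probabilities of $X_i=1$ in the two classes. A distribution $P$ is determined by its means $x_1,x_2$ and its covariance $y$.

Exchanging the classes lets us assume $a_1>b_1$, at the cost of a factor 2. Put $p=a_1-x_1$ and $q=x_1-b_1$. Then

$$t=\frac q{p+q},\quad a_2=x_2+\frac yq,\quad b_2=x_2-\frac yp,\quad dt\,da\,db=\frac{dp\,dq}{pq}\,dx\,dy.$$

For $y>0$, the parameter constraints are $y/x_2\le p\le1-x_1$ and $y/(1-x_2)\le q\le x_1$. The prior density of $(x,y)$ is therefore

$$2\ln\big(1+P(0,1)/y\big)\,\ln\big(1+P(1,0)/y\big).$$

The case $y<0$ follows by recoding $X_2$. Every positive $Y$ lies in the model, so $G=0$.

Let $Y$ have covariance $y_0$ and entries bounded below. Near $Y$ the density has order $\ln^2(1/|y|)$. Thus $V(r)$ has order $r^3\ln^2(2+1/(|y_0|+r))$ for $r\le1$, and Lemma 1 gives

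$$\ln\mathbb I[N,Y]=Nf_Y-\frac32\ln N+2\ln\ln\Big(2+\frac1{|y_0|+N^{-1/2}}\Big)+O(1),$$

uniformly in $N$ and in such $Y$. This joins the two formulas of Rusakov and Geiger for $n=2$, which have a $2\ln\ln N$ term at $y_0=0$ and none elsewhere.

## 4 NAIVE BAYESIAN MODELS

From now on $n\ge3$. Feature $X_i$ takes values in $\{0,\dots,m_i\}$, where $m_i\ge1$, and $m=\sum_i m_i$. A parameter $\omega=(t,a,b)\in\Omega$ consists of a weight $t\in[0,1]$ and two probability vectors $a_i=(a_{il})_l$ and $b_i=(b_{il})_l$ for each feature. It defines

$$P_\omega=t\,a_1\otimes\cdots\otimes a_n+(1-t)\,b_1\otimes\cdots\otimes b_n.\tag{4}$$

There are $2m+1$ free parameters.

Following Settimi and Smith (1998) and Geiger, Heckerman, King and Meek (2001), we describe distributions by central moments. For any distribution $P$, let $x_i$ be the marginal of $X_i$ and let $\mathbf 1_{X_i}$ be the indicator vector of its value. For a set $I$ of features, put

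$$z_I(P)=E_P\bigotimes_{i\in I}(\mathbf 1_{X_i}-x_i).$$

Thus $z_{jk}$ is the cross-covariance matrix of two distinct features. The identity $P=\sum_Iz_I\otimes\bigotimes_{i\notin I}x_i$ shows that the polynomial map $P\mapsto(x,(z_I)_{|I|\ge2})$ has a polynomial inverse. It therefore preserves distances up to constant factors.

On the model, $z_{jk}=t(1-t)\,d_j\otimes d_k$, where $d_i=a_i-b_i$. A distribution in the model is *regular* if some three features are pairwise correlated. It is a *type 1 singularity* if exactly one pair is correlated, and a *type 2 singularity* if no pair is.

## 5 MAIN RESULT

For an arbitrary distribution $P$, define

$$L_i=\max_{j<k,\ j,k\ne i}|z_{jk}|,\qquad T=\max_{i<j<k}|z_{ijk}|.$$

So $L_i$ is the largest covariance that survives the deletion of feature $i$. Let $L_{(1)}\le L_{(2)}\le L_{(3)}$ be the three smallest of the $L_i$, and let $m_*=m_i$ for a feature $i$ that minimizes $L_i$. For $\epsilon>0$, set

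$$R_j=L_{(j)}+\epsilon\quad(j=1,2,3),\qquad H=T+\epsilon+\sqrt{R_1R_2R_3},$$

$$\Phi(P,\epsilon)=\epsilon^{2m+1}\,\frac{H^{\,m-1-2\alpha}}{R_1^{\,m_*+1-\alpha}\;R_2^{\,m-m_*-\alpha}\;R_3^{\,m-1-\alpha}}.\tag{5}$$

Here $\alpha$ is the hyperparameter in B1 below. A tie in the choice of $m_*$ has no effect, because then $R_1=R_2$.

**Theorem 2** *Consider the model of Eq. 4 with $n\ge3$ and a prior $\mu$ that satisfies the following assumptions.*

**B1** Dirichlet type. *The density of $\mu$ lies between two positive constant multiples of*

$$(t(1-t))^{\alpha-1}\prod_{i,l}(a_{il}b_{il})^{\beta_{il}-1}.$$

**B2** Hyperparameters. *$0<\alpha<\min\{m/2,\ m-\max_im_i\}$ and $\beta_{il}>1-1/m_i$.*

*Then there is a constant $C$, depending only on $m_1,\dots,m_n$ and $\mu$, such that for every $N\ge1$, every distribution $Y$, and every maximum likelihood parameter $\hat\omega=(\hat t,\hat a,\hat b)$,*

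$$\ln\mathbb I[N,Y]=Nf_Y+\ln\Phi(Y,\epsilon)+\sum_{i,l}(\beta_{il}-1)\ln\Big(\hat a_{il}\hat b_{il}+\frac{\epsilon}{R_1}\Big)+\mathcal E,\tag{6}$$

*where $\epsilon=N^{-1/2}$, $R_1$ is computed from $Y$, and*

$$|\mathcal E|\le C\ln\min\Big\{\frac{2+G}{\min_\xi Y_\xi},\ 2N\Big\}.\tag{7}$$

A density bounded above and away from zero has $\alpha=\beta_{il}=1$ and always satisfies B2. For binary features, B2 allows every $\alpha\in(0,n/2)$ and all $\beta_{il}>0$. In the setting of Rusakov and Geiger, Eq. 6 is the BIC score with one extra term:

$$\ln\mathbb I[N,Y]=Nf_Y-\frac{2n+1}2\ln N+\ln\frac{H^{\,n-3}}{R_1(R_2R_3)^{n-2}}+\mathcal E.\tag{8}$$

Their three coefficients are the case $m=n$, $\alpha=\beta_{il}=1$ of the next statement.

**Corollary 3 (Fixed statistics)** *Assume B1 and B2, and let $Y=P_{(t,a,b)}$ be fixed and positive. Then Eq. 2 holds with*

1. *$2\lambda=2m+1+\sum_{(i,l):\,a_{il}b_{il}=0}(\beta_{il}-1)$ at a regular point;*
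2. *$2\lambda=2m-1$ at a type 1 singularity;*
3. *$2\lambda=m+\alpha$ at a type 2 singularity.*

**Proof.** Here $G=0$. In the three cases, $(R_1,R_2,R_3,H)$ has order $(1,1,1,1)$, $(\epsilon,\epsilon,1,\epsilon)$ and $(\epsilon,\epsilon,\epsilon,\epsilon)$, respectively. ∎

**Corollary 4 (Sampled statistics)** *Assume B1 and B2. Let $Y$ be the frequencies of $N$ independent draws from a distribution $P$ in the model, with smallest entry $P_{\min}>0$. Then*

$$E|\mathcal E|\le C'\ln(1/P_{\min}),$$

*where $C'$ depends on neither $N$ nor $P$.*

**Proof.** Pearson's statistic $Z=N\sum_\xi(Y_\xi-P(\xi))^2/P(\xi)$ satisfies $G\le2NK(P)\le2Z$. Also $1+EZ$ is the number of cells, which is at most $1/P_{\min}$. If $\min Y_\xi<P_{\min}/2$, then $Z\ge NP_{\min}/4$. So in all cases Eq. 7 gives $|\mathcal E|\le C\ln(8(1+Z)/P_{\min})$. Jensen's inequality finishes the proof. ∎

In particular, $P$ may approach a singularity at any rate as $N$ grows. The independence model is regular, so Corollary 4 also gives the log Bayes factor between one class and two classes with uniformly bounded expected error. This is the comparison that led Rusakov and Geiger to ask for uniform formulas.

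To see what pointwise formulas miss, take binary features and the uniform prior. Let $Y=P_\omega$ with $t=\frac12$, $a_{i1}=\frac12+\delta$ and $b_{i1}=\frac12-\delta$, where $\delta=N^{-\theta}/4$. Every $L_i$ has order $\delta^2$, and $T=0$. Eq. 8 reduces to Eq. 2 with

$$\lambda=\begin{cases}\frac{2n+1}2-(n+3)\theta,&0\le\theta\le\frac16,\\[2pt] \frac{3n-2}2-(4n-6)\theta,&\frac16\le\theta\le\frac14,\\[2pt] \frac{n+1}2,&\theta\ge\frac14.\end{cases}$$

Every value between $\frac{n+1}2$ and $\frac{2n+1}2$ occurs. Yet all these statistics are regular, so the standard score and the adjusted score of Rusakov and Geiger both use $\frac{2n+1}2$. The singular BIC averages the pointwise formulas, weighting each submodel by its own score. For $\theta<1/4$ the singular submodels lose at least a constant times $N^{1-4\theta}$ in log-likelihood, so it also uses $\frac{2n+1}2$. The error of all three scores is thus a multiple of $\ln N$ whose coefficient approaches $n/2$ as $\theta\uparrow1/4$.

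Two parts of Theorem 2 cannot be improved, as shown at the end of the Appendix. The formula fails for every $\alpha$ at or above the bound in B2. (The value $m/2$ in that bound is the threshold of Rousseau and Mengersen (2011) for overfitted mixtures.) Also, $|\mathcal E|$ can be as large as $\frac12\ln G-O(1)$ while the entries of $Y$ stay bounded below.

## 6 FUTURE WORK

Theorem 2 leaves three questions open.

1. Find a closed form uniform score for three or more hidden states.
2. Obtain a bounded error for statistics far from the model, or with cell frequencies polynomially small in $N$. There Eq. 7 gives only $O(\ln N)$.
3. Treat hyperparameters outside B2, and determine how the constant $C$ grows with $n$.

# APPENDIX: PROOFS

The letter $C$ denotes constants that depend only on the $m_i$ and the prior. Given $0<\eta\le1/2$, we write $A\lesssim B$ for $A\le\eta^{-C}B$, and $A\asymp B$ when also $B\lesssim A$. The letter $c$ denotes $\eta^C$ for a sufficiently large $C$. Put

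$$\pi_{il}=a_{il}b_{il},\qquad\Psi(\omega,\epsilon)=\prod_{i,l}(\pi_{il}+\epsilon/R_1)^{\beta_{il}-1},$$

with $R_1$ computed from $P_\omega$. The core of the proof is the following estimate.

**Proposition 5** *Let $P^*=P_{\omega^*}$ have all entries at least $\eta$, and let $B(\epsilon)=\{\omega:|P_\omega-P^*|\le\epsilon\}$. Then for $0<\epsilon\le1$,*

$$\mu(B(\epsilon))\asymp\Phi(P^*,\epsilon)\,\Psi(\omega^*,\epsilon).$$

We first prove $\mu_0(B(\epsilon))\asymp\Phi(P^*,\epsilon)$ for the measure $d\mu_0=(t(1-t))^{\alpha-1}dt\,da\,db$, and then restore the other factors of the prior. Two simple facts are used.

**F1.** If $P_\omega\ge\eta$ entrywise, then every $x_i\ge\eta$, and for $i\ne j$ the vectors $a_i$ and $b_j$ cannot both have an entry below $\eta$. Indeed, $P_\omega(X_i=l,X_j=l')\le ta_{il}+(1-t)b_{jl'}$.

**F2.** For any $\omega^*$ and $0<r\le1$, the set $(1-r)\omega^*+r\Omega$ has prior mass at least $(r/2)^C$, because a fixed fraction of its volume has all probabilities at least $r/C$. On this set $P_\omega\ge(1-r)^{n+1}P_{\omega^*}$, and so $|P_\omega-P_{\omega^*}|\le2(n+1)r$.

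By F2, both sides of Proposition 5 are $\asymp1$ when $\epsilon\ge c$. It therefore suffices to prove it for $\epsilon\le c$.

## USEFUL TRANSFORMATIONS

Suppose that $0<t<1$ and $d_1\ne0$. Put $s=|d_1|$, $p=(1-t)s$, $q=ts$, and

$$e=d_1/s,\qquad w=pq,\qquad h=p-q,\qquad y_j=wd_j/s\quad(j\ne1).$$

Then $s^2=h^2+4w\le2$. We use $(x,e,y,w,h)$ as coordinates. The vector $e$ lies on a unit sphere of dimension $m_1-1$, which has two points if $m_1=1$. The pair $(w,h)$, with $w>0$, determines $p,q>0$, and

$$t=\frac q{p+q},\quad a_1=x_1+pe,\quad b_1=x_1-qe,\quad a_j=x_j+\frac{y_j}q,\quad b_j=x_j-\frac{y_j}p.\tag{9}$$

A coordinate point belongs to $\Omega$ exactly when these vectors are nonnegative.

We have $da\,db=dx\,dd$. Polar coordinates for $d_1$ contribute $s^{m_1-1}$, the passage to $y$ contributes $(s/w)^{m-m_1}$, and $dw\,dh=s^2dt\,ds=s\,dp\,dq$. Hence, up to a constant factor,

$$d\mu_0=w^{-\nu-1}s^{\gamma-1}\,dx\,de\,dy\,dw\,dh,\qquad\nu=m-m_1-\alpha,\quad\gamma=m-2\alpha.\tag{10}$$

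By B2, $\nu$ and $\gamma$ are positive, whichever feature is numbered first.

Let $u_1=e$ and $u_j=y_j/w$ for $j\neq1$. Then $a_j-x_j=pu_j$ and $b_j-x_j=-qu_j$ for all $j$. So $z_I$ is $tp^{|I|}+(1-t)(-q)^{|I|}$ times $\bigotimes_{j\in I}u_j$. Since $p$ and $-q$ are the roots of $\zeta^2=h\zeta+w$,

$$z_I=w\,g_{|I|}(w,h)\bigotimes_{j\in I}u_j,\qquad g_1=0,\quad g_2=1,\quad g_{k+1}=hg_k+wg_{k-1}.\tag{11}$$

In particular, for $j,k\ne1$,

$$z_{1j}=e\otimes y_j,\qquad z_{jk}=y_j\otimes y_k/w,\qquad z_{1jk}=h\,e\otimes z_{jk}.\tag{12}$$

**Lemma 6** *Let $\omega,\omega'\in\Omega$ have coordinates with $|y|,|y'|\lesssim w\asymp w'$. Suppose that each of*

$$|x'-x|,\qquad|y'-y|,\qquad|e'-e|\,|y|,\qquad\big(|w'/w-1|+|h'-h|\big)L_1(P_\omega)$$

*is $\lesssim\epsilon$. Then $|P_{\omega'}-P_\omega|\lesssim\epsilon$.*

**Proof.** In Eq. 11, change first $(w,h)$, then $e$, then $y$. All the $u_j$ stay $\lesssim1$.

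The first change does not affect $z_{1j}$. Every other $z_I$ with $|I|\ge2$ is a product of some $z_{jk}$, with $j,k\ne1$, and a polynomial in $w,h$ and the $u_l$. The first change multiplies $z_{jk}$ and the $u_l$, $l\ne1$, by $w/w'$. Since $|z_{jk}|\le L_1(P_\omega)$, it moves $z_I$ by $\lesssim\epsilon$.

If $z_I$ depends on $e$, it is linear in $e$ with coefficient $\lesssim|y|$. If it depends on $y_j$, it is linear in $y_j$ with coefficient $\lesssim1$. So the other two changes also move it by $\lesssim\epsilon$. ∎

**Lemma 7** *Let $M\ge2$, $|P-P'|\le M\epsilon$ and $1/M\le\epsilon'/\epsilon\le M$. Replacing $(P,\epsilon)$ by $(P',\epsilon')$ changes $R_1$ and $\Phi$ by factors in $[M^{-C},M^C]$. If $P=P_\omega$ and $P'=P_{\omega'}$, the same holds for $\Psi$.*

**Proof.** The functions $L_i$ and $T$ are Lipschitz. So each $L_i+\epsilon$, each $R_j$, and $H$ change by such a factor. The part of $\Phi$ that involves $m_*$ is

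$$(R_2/R_1)^{m_*}=\prod_i\max\{1,R_2/(L_i+\epsilon)\}^{m_i}.$$

This proves the claim for $\Phi$.

For $\Psi$, fix $i$ and $l$. Choose $j,k\ne i$ and an entry $\zeta$ of $z_{jk}(P)$ with $|\zeta|\ge L_i/C$. Replace $X_j$ and $X_k$ by the indicators of the corresponding values. By Eq. 4, the $2\times2$ table of their probabilities jointly with the event $X_i=l$ has determinant $\pi_{il}\zeta$. Thus, on the model, both $\zeta$ and $\pi_{il}\zeta$ are polynomials in the distribution. It follows that $|\pi_{il}-\pi'_{il}|L_i\le C|P-P'|$. Since $|\pi_{il}-\pi'_{il}|\le1$, we get

$$|\pi_{il}-\pi'_{il}|\le CM\epsilon/R_1.\tag{13}$$

The claim follows. ∎

Let $\Omega_i$ be the set of parameters with $0<t<1$ and $|d_i|=\max_j|d_j|>0$. The union of these sets is dense and has full measure. Suppose that the center $\omega^*$ lies in $\Omega_1$, and number the other features so that $|d_2^*|\ge|d_3^*|\ge\cdots$. Unless an argument is shown, $L_i,R_j,T,H$ and $\Phi$ now refer to $(P^*,\epsilon)$. By Eq. 12,

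$$L_1=\frac{|y_2^*||y_3^*|}{w^*}\ \le\ L_2=|y_3^*|\ \le\ L_3=\dots=L_n=|y_2^*|\ \le\ w^*,\qquad T=|h^*|L_1.$$

Define

$$\sigma=\frac\epsilon{R_1},\qquad\kappa=\frac\epsilon{R_3},\qquad W=\frac{R_2R_3}{R_1},\qquad\Lambda=|h^*|+\sigma+\sqrt W.$$

Then $\kappa\le\sigma\le1$ and $W\ge R_3\ge\epsilon$. Also $H/R_1=|h^*|(1-\sigma)+\sigma+\sqrt W\asymp\Lambda$, so

$$\Phi\asymp\epsilon^{2m-m_1}\,\kappa^{m_1-1}\,\sigma^2\,W^{-\nu}\Lambda^{\gamma-1}.\tag{14}$$

Throughout $\Omega_1$ we have $|y_j|\le w$, and therefore

$$(|y_2|+\epsilon)(|y_3|+\epsilon)\le(|z_{23}|+\epsilon)(2w+\epsilon).\tag{15}$$

At the center this says that $W\le2w^*+\epsilon$.

Finally, let $J$ be an interval of length $\asymp\sigma$ within distance $\lesssim\sigma$ of $h^*$ or of $-h^*$. For $w\asymp W$,

$$\int_J(h^2+4w)^{(\gamma-1)/2}dh\asymp\sigma\Lambda^{\gamma-1}.\tag{16}$$

Indeed, if $\sigma\le c\Lambda$, the integrand is $\asymp\Lambda^{\gamma-1}$ on all of $J$. Otherwise $\Lambda\asymp\sigma$. Then the integrand is $\asymp\sigma^{\gamma-1}$ on at least half of $J$, and the integral is $\lesssim\sigma^\gamma$ because $\gamma>0$.

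## THE UPPER BOUND

We show that $\mu_0(B(\epsilon))\lesssim\Phi$ for every center and every $\epsilon\le1/2$. If $B(\epsilon)$ meets $\Omega_i$, move the center to a point of the intersection and double the radius. By Lemma 7 and renumbering, it suffices to bound $\mu_0(B(\epsilon)\cap\Omega_1)$ for $\epsilon\le1$ and a center in $\Omega_1$, ordered as above.

On this set all moments are within $C_0\epsilon$ of their values at the center, for a constant $C_0\ge1$. So $x$ ranges over a volume $\lesssim\epsilon^m$, and

$$|e\otimes y_j-e^*\otimes y_j^*|\le C_0\epsilon.$$

Projecting the first factor orthogonally to $e$, with $j=2$, gives $L_3\sin\angle(e,e^*)\le C_0\epsilon$. Thus $e$ ranges over a set of measure $\lesssim\kappa^{m_1-1}$. Projecting onto $e$ gives $|y_j-\langle e,e^*\rangle y_j^*|\le C_0\epsilon$. Since also $|y_j|\le w$, for fixed $e$ and $w$ the vector $y$ ranges over a volume $\lesssim\min(w,\epsilon)^{m-m_1}$. It remains to integrate over $(w,h)$.

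*Case U1: $L_1\ge2C_0\epsilon$.* Each of the ratios $|z_{23}|/R_1$, $|z_{13}|/R_2$ and $|z_{12}|/R_3$ is $\asymp1$ and differs from 1 by $\lesssim\sigma$. By Eq. 12, $w=|z_{12}||z_{13}|/|z_{23}|$ and $|h|=|z_{123}|/|z_{23}|$. Therefore

$$w\asymp W,\qquad|w-W|\lesssim\sigma W,\qquad\big||h|-|h^*|\big|\lesssim\sigma.$$

Integrating Eq. 10 with the help of Eq. 16 gives at most a multiple of the right side of Eq. 14.

*Case U2: $L_1<2C_0\epsilon$.* Now $\sigma\asymp\Lambda\asymp1$. The integral over $|h|\le\sqrt2$ is $\lesssim1$, because $\gamma>0$. Eq. 15 gives $w+\epsilon\gtrsim W$. Over this range,

$$\int\min(w,\epsilon)^{m-m_1}w^{-\nu-1}dw\lesssim\epsilon^{m-m_1}W^{-\nu}.$$

To see this, note that if $\epsilon\le cW$ then $w\gtrsim W$, and the bound follows from $\nu>0$. Otherwise $W\asymp\epsilon$, and the integral over all $w>0$ equals $(1/\alpha+1/\nu)\epsilon^{m-m_1-\nu}$. Again we obtain Eq. 14 as an upper bound.

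## THE LOWER BOUND

We show that $\mu_0(B(\epsilon))\gtrsim\Phi$ for $\epsilon\le c$. By Lemma 7, after moving the center by at most $\epsilon/2$ and halving $\epsilon$ and $\eta$, we may assume that it lies in $\Omega_1$ and is ordered as above. Consider parameters that satisfy

$$|x-x^*|,\,|y-y^*|\lesssim\epsilon,\quad|e-e^*|\lesssim\kappa,\quad|h-h^*|\lesssim\sigma,\quad w\asymp W,\quad|w-W|\lesssim\sigma W.\tag{17}$$

We claim that $|P_\omega-P^*|\lesssim\epsilon$ for all of them. Note that $|y|\lesssim R_3\le W$. If $L_1>\epsilon$, then $w^*=L_2L_3/L_1$ satisfies

$$w^*\asymp W,\qquad|w^*-W|\lesssim\sigma W,\tag{18}$$

and Lemma 6 proves the claim. If $L_1\le\epsilon$, then $|z_{1j}-z^*_{1j}|\lesssim\epsilon$ by Eq. 12, and $|z_{jk}|\lesssim R_2R_3/W=R_1\le2\epsilon$ for $j,k\ne1$. By Eq. 11, all central moments other than the $z_{1j}$ are then $\lesssim\epsilon$ at both points. This proves the claim.

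It now suffices to find a subset of $\Omega$ of measure $\gtrsim\Phi$ on which Eq. 17 holds. Applying this with $c\epsilon$ in place of $\epsilon$ and using Lemma 7 gives the lower bound.

Let $h_0=h^*$ if $L_1>\epsilon$, and $h_0=0$ otherwise. In both cases $|h_0-h^*|\lesssim\sigma$.

*Case L1: $|h_0|+\sqrt W\le\eta/10$.* Take all coordinate points with

$$|x-x^*|,\,|y-y^*|\le\epsilon,\quad|e-e^*|\le\kappa,\quad W\le w\le(1+\sigma)W,\quad|h-h_0|\le\eta\sigma/10.$$

Here $|y_j|\le R_3\le w$, so $|d_j|\le s\le\eta/2$ for all $j$. The entries of $x$ are at least $\eta/2$, so these points belong to $\Omega$. By Eqs. 10, 14 and 16, their measure is $\asymp\Phi$.

*Case L2: $|h_0|+\sqrt W>\eta/10$.* Here Eq. 18 holds and $s^*\asymp\Lambda\asymp1$. This is immediate if $L_1>\epsilon$. Otherwise $\sigma\asymp1$ and $\eta^2/100<W\le2w^*+\epsilon$, so $w^*\asymp W\asymp1$.

The center may now lie on the boundary of $\Omega$. We move inward in three steps.

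1. Vary $p$ and $q$, keeping $x,e,y$ fixed. By Eq. 9, $p$ affects only $a_1$ and the $b_j$ with $j\ne1$. Increasing $p$ moves $a_1$ away from its marginal and moves these $b_j$ toward theirs. Decreasing $p$ does the opposite. By F1, either $a_1^*\ge\eta$ or all these $b_j^*\ge\eta$. So $p/p^*$ can range over an interval of length $\eta\sigma/2$, with 1 as an endpoint, while these vectors stay nonnegative. The same holds independently for $q/q^*$, which affects the remaining vectors.

2. Multiply $p$ and $q$ by $1-\kappa/2$, and $y$ by $(1-\kappa/2)^2$. This shrinks every $a_j$ and $b_j$ toward its marginal by the factor $1-\kappa/2$. All entries are now at least $\eta\kappa/2$, and $y$ has moved by $\lesssim\kappa L_3\le\epsilon$.

3. Perturb $x$ and $y$ by at most $c\epsilon$, and $e$ by at most $c\kappa$. Since $p,q\gtrsim w\asymp W\ge R_3$, the entries in Eq. 9 change by $\lesssim c\kappa$. For small $c$ they remain nonnegative.

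The resulting parameters satisfy Eq. 17, because $\kappa\le\sigma$. The pair $(w,h)$ covers an area $\asymp s^*p^*q^*\sigma^2\asymp W\sigma^2$, on which the density in Eq. 10 is $\asymp W^{-\nu-1}$. The other coordinates contribute $\asymp\epsilon^{2m-m_1}\kappa^{m_1-1}$. The total is $\asymp\Phi$.

## THE DIRICHLET FACTORS

Return to an arbitrary center with $P^*\ge\eta$. Let $\epsilon\le c$ and $\sigma=\epsilon/R_1$, so that $P_\omega\ge\eta/2$ on $B(\epsilon)$. The letter $v$ ranges over the $2n$ vectors $a_i,b_i$, and $\min v$ denotes the smallest entry of $v$. The next lemma shows that little of the ball lies close to the boundary of $\Omega$.

**Lemma 8** *For any set $\mathcal S$ of these vectors and any numbers $\theta_v>0$,*

$$\mu_0\{\omega\in B(\epsilon):\min v\le\theta_v\sigma\text{ for all }v\in\mathcal S\}\lesssim\Phi\prod_{v\in\mathcal S}\theta_v.$$

**Proof.** For empty $\mathcal S$ this is the upper bound already proved. Conditions with $\theta_v>\eta/8$ can be dropped, so assume that all $\theta_v\le\eta/8$. By a union bound, fix for each $v\in\mathcal S$ an entry $v_l$ that is at most $\theta_v\sigma$. Call the resulting set $F$. We may assume that $F$ is nonempty and that $0<t<1$ on it.

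By F1, after renumbering the features and possibly exchanging the classes, $\mathcal S$ is one of

$$\{a_1\},\qquad\{a_1,b_1\},\qquad\{a_1,a_2\},\qquad\{a_1,\dots,a_k\}\ \ (k\ge3).$$

If $a_i\in\mathcal S$, then $(1-t)|d_i|=|a_i-x_i|\ge\eta/4$ on $F$.

For multipliers $\lambda_v\in[1-\eta\sigma/8,\,1]$, we construct an injective map from $F$ into $\Omega$ with three properties:

- It replaces each $v\in\mathcal S$ by $\bar v+\lambda_v(v-\bar v)$, where $\bar v\ge\eta/2$ is a vector that the map leaves unchanged.
- It moves $P_\omega$ by $\lesssim\epsilon$.
- It changes $\mu_0$ by a factor $\asymp1$.

Suppose first that $|\mathcal S|\ge3$. Take $\bar a_i=x_i^*$ and keep all other parameters fixed. The Jacobian is $\prod_{i\le k}\lambda_{a_i}^{m_i}\asymp1$. Three features have $(1-t)|d_i|\gtrsim1$, so $t\lesssim L_{(1)}(P_\omega)\lesssim R_1$. Thus $P_\omega$ moves by $\lesssim t\sigma\lesssim\epsilon$.

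In the other three cases, let $\bar v$ be the corresponding marginal of $P_\omega$, and keep $x,e,y$ fixed. Replace $p$ by $\lambda_{a_1}p$. Replace $q$ by $q$, by $\lambda_{b_1}q$, or by $q/\lambda_{a_2}$, respectively. By F1, every vector that moves away from its marginal has entries at least $\eta/2$, so the image lies in $\Omega$. Eq. 10 gives the third property.

For the second property, note that $|d_1|\gtrsim1$, so $|y|\lesssim w$. If $L_1(P_\omega)=|z_{jk}|$ and $i\ne1$, then one of $j,k$, say $j$, differs from $i$, and $L_i(P_\omega)\ge|z_{1j}|\gtrsim|z_{jk}|$. Hence $L_1(P_\omega)\lesssim L_{(1)}(P_\omega)\lesssim R_1$, and Lemma 6 applies.

On $F$, the quantity $1-v_l/\bar v_l$ lies in $[1-\tau_v,1]$, where $\tau_v=2\theta_v\sigma/\eta\le1/4$. The map multiplies it by $\lambda_v$. Let each $\lambda_v$ run over the powers of $1-2\tau_v$ in $[1-\eta\sigma/8,1]$. There are $\gtrsim1/\theta_v$ such powers. We obtain $\gtrsim\prod_v\theta_v^{-1}$ disjoint images of $F$, each of measure $\asymp\mu_0(F)$, inside a ball of radius $\lesssim\epsilon$. By the upper bound and Lemma 7, this ball has measure $\lesssim\Phi$. ∎

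**Proof of Proposition 5.** On $B(\epsilon)$ we have $a_{il}+b_{il}\ge\eta/2$. Together with Eq. 13, this gives

$$(a_{il}+\sigma)(b_{il}+\sigma)\asymp\pi_{il}+\sigma\asymp\pi^*_{il}+\sigma.$$

By B1, it follows that on this ball

$$\frac{d\mu}{d\mu_0}\asymp\Psi(\omega^*,\epsilon)\,\phi(\omega),\qquad\phi=\prod_{i,l}\Big(\frac{a_{il}}{a_{il}+\sigma}\cdot\frac{b_{il}}{b_{il}+\sigma}\Big)^{\beta_{il}-1}.$$

Put $\vartheta_v(\omega)=\min\{1,(\min v)/\sigma\}$. Each ratio $v_l/(v_l+\sigma)$ lies in $[\vartheta_v/2,1]$, and it is $\asymp1$ for the largest entry of $v$. Therefore

$$\phi\lesssim\prod_v\vartheta_v^{-\chi},\qquad\chi=\max_{i,l}\,m_i\max\{0,1-\beta_{il}\},$$

and $\chi<1$ by B2. Apply Lemma 8 to the sets on which $2^{-j_v-1}<\vartheta_v\le2^{-j_v}$, with $\mathcal S=\{v:j_v\ge1\}$. Summing gives

$$\int_{B(\epsilon)}\phi\,d\mu_0\lesssim\Phi\prod_v\sum_{j\ge0}2^{-j(1-\chi)}\lesssim\Phi.$$

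Conversely, Lemma 8 and the lower bound show that all $\vartheta_v\ge c$ on at least half of the $\mu_0$-measure of $B(\epsilon)$. There $\phi\asymp1$, so the integral is also $\gtrsim\Phi$. ∎

## PROOF OF THEOREM 2

Fact F2, with center $\hat\omega$ and $r=1/(2N)$, gives $0\ge\ln\mathbb I[N,Y]-Nf_Y\ge-C\ln2N$. Each of $R_j$, $H$ and $\hat a_{il}\hat b_{il}+\epsilon/R_1$ lies between $\epsilon/C$ and $C$. Hence $|\mathcal E|\le C\ln2N$ for every $Y$.

For the other bound in Eq. 7, we may assume that $\eta=\frac12\min_\xi Y_\xi$ is positive. If $\epsilon\sqrt G>\eta$, then $N<G/\eta^2$, and the bound just proved suffices.

Otherwise $|\hat P-Y|\le\epsilon\sqrt G\le\eta$, so $\hat P\ge\eta$. Proposition 5 and Lemma 7 verify the hypotheses of Lemma 1 with

$$V_0=\Phi(\hat P,\epsilon)\Psi(\hat\omega,\epsilon),\qquad A=\eta^{-C},\qquad k=C.$$

For radii $r>1$ we use $V(r)\le1\lesssim V(1)$. Lemma 1 yields Eq. 6 with error at most $C\ln((2+G)/\eta)$, but with $\Phi$ and $R_1$ computed from $\hat P$. By Lemma 7, computing them from $Y$ changes the expression by at most $C\ln(2+G)$. ∎

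## SHARPNESS

*The range of $\alpha$.* Let all $\beta_{il}=1$, let $m_1=\max_im_i$, and fix a positive product distribution $Y$ with marginals $x^*$. Eq. 6 with bounded error would give $\mathbb I[N,Y]e^{-Nf_Y}\asymp\epsilon^{m+\alpha}$.

Consider the coordinate points with $|x-x^*|,|y|\le\epsilon$, $\epsilon\le w\le c$, $|h|\le c$, and arbitrary $e$. They belong to $\Omega$. By Eq. 11 they satisfy $|P_\omega-Y|\lesssim\epsilon$, so their likelihood is $\gtrsim e^{Nf_Y}$. By Eq. 10, their mass divided by $\epsilon^{m+\alpha}$ has order

$$\epsilon^\nu\int_\epsilon^cw^{-\nu-1}\int_{-c}^c(h^2+4w)^{(\gamma-1)/2}\,dh\,dw.$$

If $\nu\le0$, this is $\gtrsim\ln(c/\epsilon)$. If $\gamma\le0$, the range $\epsilon\le w\le2\epsilon$ alone makes it tend to infinity as $\epsilon\to0$. So Theorem 2 fails whenever $\alpha\ge\min\{m/2,m-\max_im_i\}$.

*The deviance term.* Take binary features and the uniform prior. Choose $\omega^*$ with $t=1/2$, $a_{i1}>b_{i1}$ for all $i$, $a_{10}=0$, and all other entries positive. Then $P^*$ is positive and regular.

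Let $\ell(P)=\sum_\xi k_\xi\ln P(\xi)$ be the log odds ratio of $X_2$ and $X_3$ given that all other features equal 0. Here $\sum_\xi k_\xi=0$. On the model, the corresponding $2\times2$ table of joint probabilities has determinant $\mathrm{Cov}(X_2,X_3)\prod_{i\ne2,3}\pi_{i0}$. With Eq. 13, this gives $\ell(P_\omega)\asymp\pi_{10}\ge0$ for $P_\omega$ in a small fixed neighborhood of $P^*$, and $\ell(P^*)=0$.

For small $\delta>0$, put $Y_\xi=P^*(\xi)-\delta k_\xi$. Then

$$K(P)-K(P^*)=\sum_\xi P^*(\xi)\ln\frac{P^*(\xi)}{P(\xi)}+\delta\,\ell(P).$$

For $P=P_\omega$ inside the neighborhood, this is $\gtrsim|P_\omega-P^*|^2+\delta\pi_{10}$. Outside it, Pinsker's inequality bounds it below by a positive constant, uniformly for small $\delta$. So $\hat P=P^*$ and $G\asymp N\delta^2$.

At a small radius $r$ we have $\sigma\asymp r$ and $\Phi\asymp r^{2n+1}$. Lemma 8 then gives $\mu(B(r)\cap\{\pi_{10}\le\rho\})\lesssim r^{2n}\rho$. Inserting this into Eq. 3 yields

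$$\mathbb I[N,Y]e^{-Nf_Y}\lesssim\frac{\epsilon^{2n}}{N\delta}\asymp\frac{\epsilon^{2n+1}}{\sqrt G}.$$

Since $\Phi(Y,\epsilon)\asymp\epsilon^{2n+1}$, we conclude that $\mathcal E\le-\frac12\ln G+O(1)$. ∎
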